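# Breaking the Square-Root Barrier for Preference Poisoning in Offline RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who flips an $\varepsilon$ fraction of the preference labels can move log-linear Direct Preference Optimization (DPO) by order $\sqrt\varepsilon$. We show that no trimming or reweighting rule based on the features prevents this. Efficient learners known to do better against adaptive flips assume light-tailed features or pay a factor that grows with the dimension.

We propose Certified Pooling DPO (CP-DPO). For every fixed even $q$, it runs in polynomial time and returns a robustness certificate on any dataset. Its error is $O(\varepsilon^{1-1/q})$, with no dimension factor and no assumption on higher moments, in three settings:

- features that are constant-degree polynomials of hidden independent variables;
- features that add up along a hidden Markov trajectory of bounded length;
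- worst-case features of bounded covariance under Gaussian perturbation.

The same holds for unknown mixtures of these. The algorithm is not told the model and never recovers the hidden variables. A statistical query lower bound shows that the exponent $1-1/q$ costs $d^{\Omega(q)}$ in dimension $d$.

## 1 Introduction

Offline reinforcement learning from human feedback (RLHF) fits a policy to a fixed set of pairwise comparisons, often by DPO (Rafailov et al., 2023). Anyone who can alter the labels can therefore influence the policy. Yang et al. (2026a) showed that each flip adds a fixed vector to the log-linear DPO gradient, and they built targeted attacks on this identity. They later proposed defenses that trim or downweight the comparisons with the longest such vectors (Yang et al., 2026b).

These works analyze particular training rules. We ask the underlying question: *how much damage can $\varepsilon n$ flips do to the best efficient learner?*

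Some damage is unavoidable. With one repeated comparison, $\varepsilon n$ flips can imitate a preference probability that differs by order $\varepsilon$. DPO does much worse, with error of order $\sqrt\varepsilon$. To cause error $\Delta$, an attacker thus needs only about $\Delta^2n$ flips against DPO, compared with the benchmark $\Delta n$. The loss comes from heavy tails. A few decisive comparisons can determine the fit along one direction, and the fit carries their corruption to all the others. In high dimension every comparison can be decisive for some direction, so there is nothing to trim.

Known ways past $\sqrt\varepsilon$ exclude this situation or pay for it. They assume certifiably bounded higher moments (Klivans et al., 2018; Bakshi & Prasad, 2021), restrict the attacker to random positions (Chen et al., 2021), or lose factors of the dimension and the inverse coverage (Mandal et al., 2025).

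To our knowledge, we give the first polynomial-time guarantee against adaptive flips that is nearly linear in $\varepsilon$ and free of the dimension for broad families of features with no bound on higher moments. The defense replaces each label by a signed combination of the labels, using a matrix that preserves every linear reward. It chooses this matrix from the unlabeled features by minimizing a sum-of-squares relaxation of an operator norm.

The main technical step is a transfer lemma. It turns resampling operators on the *hidden* variables into a sum-of-squares certificate on the *observed* sample. The hidden variables serve only to show that a convex program has a good solution. This matters because constant-degree polynomial maps include candidate one-way functions (Goldreich, 2000), so recovering those variables is believed to be infeasible.

The certificate is valid for all datasets, but we do not prove that it is small for every feature distribution. That case remains open.

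**Additional Related Work**: Appendix A discusses earlier work and the origin of the tools we use. All proofs are in Appendix B.

## 2 Problem Formulation

### 2.1 Offline RLHF and DPO

The dataset has $n$ comparisons $(s_i,a_i,a_i',o_i)$, where $o_i=+1$ if $a_i$ is preferred and $o_i=-1$ otherwise. The two responses are listed in an order that does not depend on the label. Policies are log-linear in a feature map $\psi$ with values in $\mathbb R^d$, and $\theta$ is measured from the reference parameter. With temperature $\beta$, put

$$x_i=\beta\big(\psi(s_i,a_i)-\psi(s_i,a_i')\big),\qquad y_i=(1+o_i)/2 .$$

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and assume $X\neq0$. The DPO loss of comparison $i$ is $\ell(x_i^\top\theta;y_i)$, where $\ell(t;y)=\log(1+e^t)-yt$. We write $\sigma$ for the sigmoid.

Norms and inner products on $\mathbb R^n$ are normalized, so $\|v\|_p^p=\frac1n\sum_i|v_i|^p$. The Euclidean length $|\cdot|$ and the matrix norms $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are not normalized.

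**Assumption 2.1 (Clean preferences).** Given $X$, the clean labels are independent with $\mathbb E\,y_i=\sigma(x_i^\top\theta^\star)$. For a known $B\ge1$, the parameter $\theta^\star$ lies in $\Theta=\{\theta:\|X\theta\|_\infty\le B\}$.

We make this assumption throughout. The symbols $c,C$ denote absolute constants, and $C_B$ denotes a constant of size $e^{O(B)}$. For a failure probability $\delta\in(0,1)$, set

$$\omega^2=\frac{d\log(3Bn)+\log(4n/\delta)}{n}.$$

### 2.2 Preference Attack

The attacker sees the features, the clean labels, $\theta^\star$ and the learning algorithm. It has unlimited computing power and flips at most $K=\varepsilon n$ labels. The learner sees $X$, the resulting labels $\tilde y$, and the bound $\varepsilon$. We write $\bar\varepsilon=\varepsilon+\omega^2$ and measure the damage by

$$\operatorname{err}(\theta)=\|X(\theta-\theta^\star)\|_1 .$$

This is the mean absolute error of the implicit reward differences. If each prompt has two responses, the average of $\|\pi_\theta(\cdot|s_i)-\pi_{\theta^\star}(\cdot|s_i)\|_{\ell_1}$ is at most $\operatorname{err}(\theta)/(2\beta)$. For i.i.d. comparisons, standard uniform convergence also bounds the test error $\mathbb E|\sigma(x^\top\theta)-\sigma(x^\top\theta^\star)|$ by $\operatorname{err}(\theta)/4+O(\omega)$.

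## 3 Label Flip Attack on DPO and Reweighted DPO

We first record the baseline. Bounds of this type are known (see Zhou et al., 2025).

**Lemma 3.1 (Square-root bound for DPO).** *Let $\theta_0$ minimize $\sum_i\ell(x_i^\top\theta;\tilde y_i)$ over $\Theta$. With probability at least $1-\delta/2$, every attack leaves $\|X(\theta_0-\theta^\star)\|_2^2\le C_B\bar\varepsilon$.*

A *reweighted DPO* rule chooses weights $\lambda_i\ge0$ without using the labels, such that $\sum_i\lambda_ix_ix_i^\top$ is nonsingular. It then minimizes $\sum_i\lambda_i\ell(x_i^\top\theta;\tilde y_i)$ over $\Theta$. Examples are DPO itself and the unregularized Trim-$K$ and Soft-Trim-$K$ objectives of Yang et al. (2026b).

**Proposition 3.2 (Reweighting does not help).** *Let $\varepsilon=1/d$ and $\theta^\star=0$. There are $v_1,\dots,v_{2d}\in\mathbb R^d$ with the following property. If the dataset consists of these vectors, each occurring between $n/(4d)$ and $n/d$ times, then every reweighted DPO rule admits an attack that causes error at least $c\sqrt\varepsilon$.*

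A large uniform sample from these vectors meets the condition with high probability. It is also the simplest instance of the first model in Section 5, on which our defense has error $O(\varepsilon^{1-1/q})$.

## 4 Certified Pooling DPO (CP-DPO)

### 4.1 Pooling Matrices and a Certified Norm

A *pooling matrix* is a matrix $T\in\mathbb R^{n\times n}$ with $TX=X$. Its $i$th row expresses comparison $i$ as a signed combination of comparisons. Applying $T$ to noisy reward estimates leaves the true rewards unchanged.

We want $T$ to have two further properties. A small Frobenius norm averages out independent label noise. A small $q\to q$ norm of $T^\top$ keeps a sparse corruption small in the $1$-norm. The range of $T$ may be much larger than the column space of $X$, and our constructions use this freedom.

Operator norms of this kind are hard to compute, so we relax them. Fix an even $q\ge2$ and indeterminates $w=(w_1,\dots,w_n)$. Call a linear functional $L$ on the homogeneous polynomials of degree $q$ *positive* if $L(h^2)\ge0$ for every homogeneous $h$ of degree $q/2$. For a linear form $a$ in $w$, put $\|a\|_L=L(a^q)^{1/q}$.

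**Definition 4.1 (Certified norm and certificate).** Let

$$\|T\|_{(q)}=\max\Big\{\Big(\frac1n\sum_i\|(T^\top w)_i\|_L^q\Big)^{1/q}:\ L\text{ positive},\ \frac1n\sum_i\|w_i\|_L^q\le1\Big\},$$

$$J(T)=\bar\varepsilon^{\,1-1/q}\,\|T\|_{(q)}+\omega\,\|T\|_F .$$

Evaluation at a point is a positive functional. Hence $\|T^\top v\|_q\le\|T\|_{(q)}\|v\|_q$ for all $v\in\mathbb R^n$.

**Algorithm 1: Certified Pooling DPO (CP-DPO)**

*Input:* $X$, $\tilde y$, $\varepsilon$, $B$, $\delta$, and an even $q$.

1. Without using the labels, compute a pooling matrix $T$ whose value $J(T)$ is at most twice the minimum.
2. Compute the DPO solution $\theta_0$ of Lemma 3.1, and set $t=X\theta_0$.
3. Form the working responses $r_i=t_i+(\tilde y_i-\sigma(t_i))/\sigma'(t_i)$.
4. Compute $\hat\theta\in\arg\min_\theta\|X\theta-Tr\|_1$.

*Output:* $\hat\theta$ and $J(T)$.

### 4.2 Theoretical Guarantees for CP-DPO

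**Theorem 4.2 (Certificate for every dataset).** *CP-DPO runs in time $n^{O(q)}$ times a polynomial in the input length. For every $X$, with probability at least $1-\delta$ over the clean labels, every attack with at most $\varepsilon n$ flips leaves*

$$\operatorname{err}(\hat\theta)\le C_B\,J(T).$$

Theorem 4.2 rules out, simultaneously, every target policy whose error exceeds $C_BJ(T)$. The certificate can be computed before any label is collected.

For $q=2$, the orthogonal projector onto the column space of $X$ has certified norm $1$, which recovers the $\sqrt\varepsilon$ rate. For larger $q$, that projector has small certified norm under the usual assumption of certifiable hypercontractivity. The next section finds good pooling matrices when that assumption fails.

## 5 Near-Linear Robustness Without Moment Assumptions

### 5.1 Three Feature Models

**Model P (hidden polynomial generator).** The rows are i.i.d. copies of $x=f(z)$, where $z=(z_1,\dots,z_D)$ is hidden and $2mq$-wise independent. Each $z_j$ is either standard Gaussian or finite-valued with all atoms of probability at least $1/A$, where $A\ge1$. Each coordinate of $f$ is a linear combination of products of at most $m\ge1$ factors. A factor is a Gaussian $z_j$ or an arbitrary function of one finite-valued $z_j$.

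Degree one includes factor models and sparse coding with arbitrarily coherent, overcomplete dictionaries. Degree two includes Gaussian mixtures with arbitrary means and covariances. There is no restriction on the coefficients.

**Model M (hidden trajectories).** The rows are i.i.d. copies of $x=\sum_{h=1}^Hf_h(z_{h-1},z_h)$, with arbitrary $f_h$. Here $z_0$ is constant and $z_1,\dots,z_H$ is a hidden finite Markov chain, possibly time-inhomogeneous. Every possible value of each pair $(z_{h-1},z_h)$ has probability at least $1/A$.

This covers comparisons between two trajectories of a decision process with hidden states, by taking $z_h$ to be their joint state and actions. No mixing is assumed.

**Model S (smoothed worst-case data).** Here $X=X_0+\tau G$, where $X_0$ is any fixed matrix and $G$ has independent standard Gaussian entries. Put $\Gamma=\|X\|_{\rm op}/(\tau\sqrt n)$.

Each model has a robustness factor $\kappa$ and a size $S$.

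| Model | $\kappa$ | $S$ |
|---|---|---|
| P | $(eq)^{2m}$ | $(qDA)^m$ |
| M | $H$ | $HA$ |
| S | $\sqrt q\,\Gamma$ | $qd$ |

### 5.2 Main Result

**Theorem 5.1 (Near-linear robustness).** *Suppose the features follow Model P, M or S, and*

$$n\ge(2S)^{6q}/\delta^2,\qquad \omega\le\varepsilon/\sqrt S .$$

*With probability at least $1-2\delta$, every attack with at most $\varepsilon n$ flips leaves the output of CP-DPO with*

$$\operatorname{err}(\hat\theta)\le C_B\,\kappa\,\varepsilon^{1-1/q}.$$

The second condition asks for $\tilde O(Sd/\varepsilon^2)$ comparisons. Sample size and running time are therefore polynomial for fixed $q$ and $m$.

The factor $\kappa$ does not involve $d$, $D$ or $A$. In particular, $A$ may exceed $1/\varepsilon$. An event rarer than the attacker's budget may then carry most of the variance in a direction, and there may be many such directions.

To cause error $\Delta$, an attacker now needs order $\Delta^{1+1/(q-1)}n$ flips for fixed $\kappa$ and $B$, where order $\Delta^2n$ sufficed in Proposition 3.2. Taking $q\approx\log(1/\varepsilon)$ gives quasi-polynomial sample size and time. The three errors are then of order $\varepsilon\log^{2m}(1/\varepsilon)$, $H\varepsilon$ and $\Gamma\varepsilon\sqrt{\log(1/\varepsilon)}$.

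**Corollary 5.2 (Mixed sources and approximate models).**

1. *Suppose the rows fall into $k$ unknown groups. Each follows one of the three models, with parameters at most $\kappa\ge1$ and $S$. Put $n_1=(2S)^{6q}k^2/\delta^2$. If $\omega\le\varepsilon/\sqrt{kn_1}$, the conclusion of Theorem 5.1 holds, whatever the group sizes.*
2. *Suppose $|\theta^\star|\le R$ and $\|X-X'\|_F\le\varepsilon\sqrt n/R$, where $X'$ satisfies the hypotheses of Theorem 5.1. The conclusion still holds if CP-DPO drops the constraint $TX=X$ and adds $R\|TX-X\|_F/\sqrt n$ to $J$.*

### 5.3 From Hidden Resampling to a Certificate

Models P and M both follow from one lemma.

**Lemma 5.3 (Transfer).** *Let $P$ be a probability measure. Let $F\subset L_2(P)$ have an orthonormal basis $\phi_1,\dots,\phi_N$ with $\|\phi_j\|_{L_{2q}(P)}\le\Lambda$, and let $\Pi$ be the orthogonal projection onto $F$. Suppose there are finitely many $P$-preserving Markov kernels $R_l$ and reals $\gamma_l$ such that*

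$$\sum_l\gamma_lR_lf=\Pi f\quad\text{whenever $f$ is a product of $q-1$ elements of $F$.}\tag{1}$$

*Draw $z^{(1)},\dots,z^{(n)}$ independently from $P$, with $n\ge900(N\Lambda)^{2q+2}/\delta^2$. Let $T$ be the orthogonal projector onto $\{(f(z^{(i)}))_{i\le n}:f\in F\}$. Then, with probability at least $1-\delta$,*

$$\|T\|_{(q)}\le2\sum_l|\gamma_l| .$$

The tail parameter $\Lambda$ affects the sample size but not the norm bound. The resampled points need not occur in the dataset, and the learner need not be able to construct this $T$. Its existence ensures that Step 1 finds a matrix whose certificate is at most twice as large.

## 6 Impossibility Conditions for Efficient Defenses

The polynomial in Theorem 5.1 has degree growing with $q$. We show that this is necessary in the statistical query (SQ) model. A query of tolerance $\eta$ returns, within $\eta$, the mean of a $[-1,1]$-valued function of a poisoned example $(x,\tilde o)$.

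**Theorem 6.1 (Cost of the exponent).** *For every even $q\ge2$ there is $c_q>0$ such that the following holds for all sufficiently small $\varepsilon$ and large $d$, both in terms of $q$. There is a family of instances with these properties:*

- *The features are isotropic. They belong both to Model P, with $m=1$, $D\le d+1$ and $A=q/\varepsilon$, and to Model S with $\tau^2=1/2$.*
- *A random example is flipped with probability at most $\varepsilon/2$, and $\Pr(|x^\top\theta^\star|>1)\le2e^{-1/\varepsilon}$.*

*Any SQ algorithm that attains $\mathbb E|\sigma(x^\top\hat\theta)-\sigma(x^\top\theta^\star)|\le c_q\varepsilon^{1-1/q}$ on this family with probability $2/3$ makes $2^{d^{\Omega(1)}}$ queries or a query of tolerance $O_q(d^{-q/8})$.*

For $d=\lceil1/\varepsilon\rceil$, polynomial-size samples from these instances satisfy Assumption 2.1 with $B=1$ with high probability. CP-DPO then reaches error $O_q(\varepsilon^{1-1/q})$ from $d^{O(q)}$ comparisons, while the SQ bound corresponds to $d^{\Omega(q)}$ comparisons. This is evidence, within the SQ model, that no fixed polynomial suffices for error $\varepsilon^{1-o(1)}$.

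## 7 Conclusion

Heavy-tailed features let an attacker steer DPO, and every reweighted version of it, with quadratically few flips. We have shown that one polynomial-time defense removes almost all of this advantage for hidden polynomial generators, hidden Markov trajectories, smoothed worst-case data, and their mixtures.

The result is theoretical, since the semidefinite programs are too large for practical datasets. It assumes clean features and log-linear policies, and its constants are exponential in the logit bound $B$. The main open question is whether error $\varepsilon^{1-1/q}$ is attainable in polynomial time for every feature distribution. The existence of good pooling matrices in that generality resembles the quantitative uniform approximation property of $L_p$ spaces (Bourgain, 1992).

## A Introduction: Additional Related Work

**Corrupted preferences.** Nika et al. (2025) analyze attacks that append comparisons. Zhou et al. (2025) study label corruption in linear RLHF and DPO together with privacy. Mandal et al. (2025) allow corrupted trajectories as well as labels, which is a stronger attacker than ours. Their $\varepsilon^{1-o(1)}$ suboptimality bound requires uniform coverage, and it grows with the dimension and the inverse coverage constant.

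**Robust regression.** Klivans et al. (2018) and Bakshi & Prasad (2021) use sum-of-squares methods under certifiable hypercontractivity, and also allow corrupted covariates. Chen et al. (2021) need no assumption on the covariates, but their corrupted positions are random. Diakonikolas et al. (2026) study the statistical benefit of clean covariates under adaptive response contamination. Blais et al. (2010) learn under arbitrary product distributions whose coordinates are observed.

**Tools.** Several ingredients are borrowed:

- Limiting the influence of each observation is classical (Krasker & Welsch, 1982). Javanmard & Montanari (2014) choose a correction matrix by a convex program on the design. Step 3 is the usual one-step linearization.
- Sum-of-squares relaxations of operator norms were developed by Barak et al. (2012).
- The $L_p$-boundedness of low-degree projections on product spaces is due to Bourgain (1980). Combining noise operators with Markov-type polynomial inequalities is also established; see Eskenazis & Ivanisvili (2020). Our contribution is to certify such bounds on a sample when the underlying variables are unobserved.
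- Model S is smoothed analysis in the sense of Spielman & Teng (2004). Its proof uses the perturbation as an instrumental variable.
- Theorem 6.1 follows the moment-matching method of Diakonikolas et al. (2017).

## B Proofs of Theorems

We write $\tilde y=\sigma(t^\star)+\xi+g$, where $t^\star=X\theta^\star$. Given $X$, the $\xi_i$ are independent and centered, and each lies in an interval of length one. The vector $g\in\{-1,0,1\}^n$ has at most $\varepsilon n$ nonzero entries.

### B.1 Positive Functionals

**Lemma B.1.** *Let $L$ be positive.*

1. *For linear forms, $|L(a_1\cdots a_q)|\le\prod_j\|a_j\|_L$. Moreover, $\|\cdot\|_L$ is a seminorm.*
2. *If quadratic forms satisfy $0\le Q_1\le Q_2$ pointwise, then $L(Q_1^{q/2})\le L(Q_2^{q/2})$.*

*Proof.* Hurwitz (1891) proved that $\sum_{j=1}^qa_j^q-q\,a_1\cdots a_q$ is a sum of squares for even $q$. Applying this with both signs of $a_1$ gives $|L(a_1\cdots a_q)|\le\frac1q\sum_j\|a_j\|_L^q$. Replace $a_j$ by $a_j/(\|a_j\|_L+\eta)$ and let $\eta\downarrow0$ to obtain the product bound. Expanding $L((a+b)^q)$ then gives the triangle inequality.

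For part 2, put $k=q/2$. The polynomial $Q_2^k-Q_1^k=(Q_2-Q_1)\sum_{j<k}Q_1^jQ_2^{k-1-j}$ is a sum of squares, because $Q_1$, $Q_2$ and $Q_2-Q_1$ are. ∎

### B.2 Proof of Lemma 3.1

Let $\Delta=X\theta_0-t^\star$, and let $P_X$ project onto the column space of $X$. Hoeffding's inequality and a $1/2$-net of its unit sphere, of size at most $5^d$, give $\|P_X\xi\|_2\le2\omega$ with probability at least $1-\delta/2$.

On $[-B,B]$, the second derivative of $\ell$ is at least $c_B=\sigma'(B)\ge e^{-B}/4$. The loss at $\theta_0$ is no larger than at $\theta^\star$, and $\|\Delta\|_\infty\le2B$. Hence

$$\frac{c_B}2\|\Delta\|_2^2\le\langle\xi+g,\Delta\rangle\le2\omega\|\Delta\|_2+2B\varepsilon .$$

This gives $\|\Delta\|_2^2\le16\omega^2/c_B^2+8B\varepsilon/c_B$. ∎

### B.3 Proof of Proposition 3.2

By Kashin (1977), $\mathbb R^{2d}$ has a $d$-dimensional subspace on which $\|v\|_1\ge c\|v\|_2$ in normalized norms. Let $v_1,\dots,v_{2d}$ be the rows of a matrix whose columns form a basis of it.

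Let $W_l$ be the total weight of the copies of $v_l$, and put $M=\sum_lW_lv_lv_l^\top$. The $2d$ numbers $W_lv_l^\top M^{-1}v_l$ sum to $d$, so one of them, say the $k$th, is at least $1/2$.

Consider two attacks. One sets all labels of $v_k$ to $1$, and the other sets them all to $0$. Each uses at most $n/d=\varepsilon n$ flips. Call the resulting minimizers $\theta^+$ and $\theta^-$.

Suppose $\|X\theta^\pm\|_\infty<1$ for both signs. Then both minimizers are interior points of $\Theta$. Subtracting their stationarity conditions gives

$$\sum_lW_l\big(\sigma(v_l^\top\theta^+)-\sigma(v_l^\top\theta^-)\big)v_l=W_kv_k .$$

By the mean value theorem, the left side equals $M'(\theta^+-\theta^-)$ for a symmetric matrix with $0\prec M'\preceq M/4$. Therefore

$$v_k^\top(\theta^+-\theta^-)=W_kv_k^\top M'^{-1}v_k\ge2,$$

which is a contradiction.

So one of the two minimizers has $|v_l^\top\theta|\ge1$ for some $l$. Kashin's inequality gives $\frac1{2d}\sum_l|v_l^\top\theta|\ge c/\sqrt{2d}$, and $\operatorname{err}(\theta)$ is at least half of this. ∎

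### B.4 Proof of Theorem 4.2

**Running time.** By Lemma B.1, $\|\cdot\|_{(q)}$ is a maximum of seminorms, so $J$ is convex. Computing $\|T\|_{(q)}^q$ is a semidefinite program of size $n^{O(q)}$. Its feasible set is bounded, since every monomial has value at most $n$ in absolute value. Scaled Gaussian moments give an interior point.

The identity is a pooling matrix, so every minimizer has $\|T\|_F\le J(I)/\omega$. Every pooling matrix has $J(T)\ge\omega$. The ellipsoid method for a convex function with an approximate evaluation oracle (Grötschel et al., 1988) therefore performs Step 1 in the stated time. The other optimization steps are polynomial-size convex programs. As usual, we suppress their arbitrarily small numerical errors.

**Decomposition.** Let $\Delta=t-t^\star$ and $\zeta(t)_i=\xi_i/\sigma'(t_i)$. Then $r=t^\star+\zeta(t)+b$, where

$$b_i=\frac{g_i+\sigma(t_i^\star)-\sigma(t_i)+\sigma'(t_i)\Delta_i}{\sigma'(t_i)} .$$

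Since $Tt^\star=t^\star$, the choice of $\hat\theta$ gives

$$\operatorname{err}(\hat\theta)\le2\|Tr-t^\star\|_1\le2\|Tb\|_1+2\|T\zeta(t)\|_2 .\tag{2}$$

**Flips and linearization error.** Taylor's theorem gives $|b_i|\le(|g_i|+\Delta_i^2)/c_B$. On the event of Lemma 3.1, it follows that $\|b\|_\infty\le C_B$ and $\|b\|_1\le C_B\bar\varepsilon$. With $p=q/(q-1)$, we get $\|b\|_p\le C_B\bar\varepsilon^{1-1/q}$. Taking $v=\operatorname{sign}(Tb)$,

$$\|Tb\|_1=\langle T^\top v,b\rangle\le\|T^\top v\|_q\|b\|_p\le C_B\bar\varepsilon^{1-1/q}\|T\|_{(q)} .$$

**Label noise.** The vector $t$ depends on the labels and the attack, so we need a uniform bound. The set $X\Theta$ is a sup-norm ball of radius $B$ in a space of dimension at most $d$. It has a $1/n$-net of size at most $(3Bn)^d$.

The matrix $T$ does not depend on the labels. Let $T_i$ be its $i$th row. For a net point $t'$, Hoeffding's inequality gives

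$$\Pr\Big(|(T\zeta(t'))_i|>c_B^{-1}|T_i|\sqrt n\,\omega\Big)\le2e^{-2n\omega^2}.$$

A union bound over rows and net points costs at most $\delta/2$. Outside that event, $\|T\zeta(t')\|_2\le c_B^{-1}\omega\|T\|_F$ on the whole net.

The function $1/\sigma'$ is $C_B$-Lipschitz on $[-B,B]$. Passing from the net to $t$ therefore adds at most $C_B\|T\|_{\rm op}/n\le C_B\omega\|T\|_F$. Neither good event depends on the attack. Substituting both bounds in (2) proves the theorem. ∎

### B.5 Proof of Lemma 5.3

Put $\gamma=\sum_l|\gamma_l|$ and $\bar R=\gamma^{-1}\sum_l|\gamma_l|R_l$. This is again a $P$-preserving Markov kernel.

The range of $T$ consists of evaluation vectors of $F$. Hence there are linear forms $c_1,\dots,c_N$ in $w$ such that

$$(Tw)_i=u(z^{(i)}),\qquad u(z):=\sum_jc_j\phi_j(z).$$

For each $z$, the quantity $u(z)$ is a linear form in $w$. Below, $\mathbb E$, $\Pi$ and the kernels act on $z$, with the sample held fixed.

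Let $L$ be feasible in Definition 4.1, and set $U^q=\mathbb E\|u(z)\|_L^q$. Since $c_j=\mathbb E[\phi_ju]$ and $\|\cdot\|_L$ is a seminorm,

$$\|c_j\|_L\le\mathbb E\big[|\phi_j|\,\|u\|_L\big]\le\big(\mathbb E\|u\|_L^2\big)^{1/2}\le U.\tag{3}$$

**Step 1 (three empirical averages).** Consider

$$Q_1=u^q,\qquad Q_2=u\cdot\Pi(u^{q-1}),\qquad Q_3=\bar R(u^q).$$

All three have mean $\mathbb E\,u^q$. For $Q_2$ this holds because $\Pi$ is self-adjoint and fixes $u$. For $Q_3$ it holds because $\bar R$ preserves $P$.

Each has the form $\sum_{\mathbf j\in[N]^q}c_{j_1}\cdots c_{j_q}\Psi_{\mathbf j}(z)$, where $\Psi_{\mathbf j}$ is respectively

$$\phi_{j_1}\cdots\phi_{j_q},\qquad \phi_{j_1}\Pi(\phi_{j_2}\cdots\phi_{j_q}),\qquad \bar R(\phi_{j_1}\cdots\phi_{j_q}).$$

These functions depend on neither the sample nor $L$. The first and third have $L_2(P)$ norm at most $\Lambda^q$, by Hölder's and Jensen's inequalities. For the second, expand the projection in the basis. Each of its $N$ coefficients is at most $\Lambda^{q-1}$ in absolute value, and $\|\phi_{j_1}\phi_j\|_{L_2(P)}\le\Lambda^2$. Its norm is thus at most $N\Lambda^{q+1}$.

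For each of these $3N^q$ functions, take the absolute difference between its empirical and true mean. The sum of these differences has expectation at most $3(N\Lambda)^{q+1}/\sqrt n\le\delta/10$. By Markov's inequality, it is at most $1/10$ with probability at least $1-\delta$.

Lemma B.1 and (3) give $|L(c_{j_1}\cdots c_{j_q})|\le U^q$. On this event, simultaneously for all feasible $L$,

$$0.9\,U^q\le\frac1n\sum_iL\big(Q_k(z^{(i)})\big)\le1.1\,U^q\qquad(k=1,2,3).\tag{4}$$

**Step 2 (bounding $U$).** The vector $w-Tw$ is orthogonal to every evaluation vector of $F$. Applying this to each coefficient of $\Pi(u^{q-1})$ gives the polynomial identity

$$\frac1n\sum_iQ_2(z^{(i)})=\frac1n\sum_iw_i\,\Pi(u^{q-1})(z^{(i)}).$$

By (1), we may replace $\Pi$ on the right by $\sum_l\gamma_lR_l$. Lemma B.1 gives $|L(w_iu(z')^{q-1})|\le\|w_i\|_L\|u(z')\|_L^{q-1}$ for every $z'$. Therefore

$$\begin{aligned}
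0.9\,U^q&\le\frac\gamma n\sum_i\|w_i\|_L\;\bar R\big(\|u\|_L^{q-1}\big)(z^{(i)})\\
&\le\gamma\Big(\frac1n\sum_i\|w_i\|_L^q\Big)^{1/q}\Big(\frac1n\sum_i\bar R\big(\|u\|_L^q\big)(z^{(i)})\Big)^{1-1/q}\\
&\le1.1\,\gamma\,U^{q-1}.
\end{aligned}$$

The second line is Hölder's inequality for a uniform index $i$ and $z'\sim\bar R(z^{(i)},\cdot)$. The third uses the feasibility of $L$ and (4) for $Q_3$.

Hence $U\le11\gamma/9$. Since $T=T^\top$, (4) for $Q_1$ gives $\|T\|_{(q)}\le1.1^{1/q}\cdot11\gamma/9\le2\gamma$. ∎

### B.6 Proof of Theorem 5.1

We show that if $n\ge(2S)^{6q}/\delta^2$, then with probability at least $1-\delta$ there is a pooling matrix with

$$\|T\|_{(q)}\le8\kappa,\qquad\|T\|_F\le2\kappa\sqrt S,\qquad\|T\|_{\rm op}\le2\kappa.\tag{5}$$

The condition $\omega\le\varepsilon/\sqrt S$ then gives $\bar\varepsilon\le2\varepsilon$ and $J(T)\le C\kappa\varepsilon^{1-1/q}$. Step 1 finds a matrix with at most twice this value, and Theorem 4.2 finishes the proof.

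For Models P and M we apply Lemma 5.3 with $N,\Lambda\le S$. Its sample condition holds because $900S^{4q+4}\le(2S)^{6q}$. In both cases $F$ contains the coordinates of $x$, so $TX=X$. Also $\|T\|_F^2\le N$ and $\|T\|_{\rm op}\le1$.

**Model P.** Let $P$ be the product of the marginals of $z$. Let $F_k$ be the span of the products of at most $k$ factors, and take $F=F_m$.

For each finite-valued variable, choose an orthonormal basis containing the constant $1$, and give its other elements degree one. For each Gaussian variable, use the normalized Hermite polynomials with their usual degrees. The products of total degree at most $k$ form an orthonormal basis of $F_k$. Thus $N\le(DA+1)^m\le S$.

A basis function of a finite-valued variable is bounded by $\sqrt A$. By Gaussian hypercontractivity, a normalized Hermite polynomial of degree $j$ has $L_{2q}$ norm at most $(2q-1)^{j/2}$. We may therefore take $\Lambda=(2qA)^{m/2}\le S$.

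For $\rho\in[0,1]$, let the kernel $R_\rho$ act independently on the coordinates. It keeps a finite-valued $z_j$ with probability $\rho$ and resamples it otherwise. It sends a Gaussian $z_j$ to $\rho z_j+\sqrt{1-\rho^2}\,z_j'$, with $z_j'$ a fresh Gaussian. This kernel preserves $P$ and multiplies each basis function of degree $j$ by $\rho^j$.

A product of $q-1$ elements of $F$ lies in $F_k$, where $k=m(q-1)$. So (1) holds at every point once

$$\sum_l\gamma_l\rho_l^{\,j}=\mathbf 1\{j\le m\}\qquad(0\le j\le k).\tag{6}$$

Give the polynomials $p(\rho)=\sum_{j\le k}p_j\rho^j$ the supremum norm on $[0,1]$, and consider the functional $p\mapsto\sum_{j\le m}p_j$. The dual unit ball is the convex hull of the signed point evaluations. Hence (6) has a finite solution for which $\sum_l|\gamma_l|$ equals the norm of this functional.

The Markov brothers' inequality on $[0,1]$ implies

$$|p^{(j)}(0)|\le\frac{2^jk^{2j}}{(2j-1)!!}\sup|p|,\qquad\text{and so}\qquad|p_j|\le\frac{(2k)^{2j}}{(2j)!}\sup|p|.$$

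Since $k\le mq$,

$$\sum_l|\gamma_l|\le q^{2m}\sum_{j\le m}\frac{(2m)^{2j}}{(2j)!}\le(eq)^{2m}.$$

This proves (5) when the hidden variables are fully independent.

The proof of Lemma 5.3 uses the law of each sample only through the means and variances of the functions $\Psi_{\mathbf j}$. These functions lie in $F_{mq}$, and their squares lie in $F_{2mq}$. Their means and variances are therefore unchanged under $2mq$-wise independence.

**Model M.** Let $P$ be the law of the chain, and let $F$ be the span of all functions of consecutive pairs. Let $E_h$ be the space of functions of $(z_{h-1},z_h)$ with conditional mean zero given $z_{h-1}$.

By the Markov property, the spaces $E_h$ are orthogonal to each other and to the constants. A function of the $h$th pair is an element of $E_h$ plus a function of $z_{h-1}$. By induction, $F=\mathbb R\oplus E_1\oplus\dots\oplus E_H$.

Each $E_h$ has dimension at most $A-1$, and its unit vectors are bounded by $\sqrt A$. So $N\le HA$, and we may take $\Lambda=\sqrt A$. The projection is

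$$\Pi f=\mathbb Ef+\sum_{h=1}^H\big(\mathbb E[f\mid z_{h-1},z_h]-\mathbb E[f\mid z_{h-1}]\big).$$

Conditional expectations are $P$-preserving Markov kernels. Thus (1) holds with $\sum_l|\gamma_l|\le2H+1$, which gives (5).

**Model S.** Let $P_0$ project onto the column space of $X_0$, and put $Z=(I-P_0)G$. Then $Z^\top X=\tau Z^\top Z$.

The singular values of $Z$ are those of an $n'\times d$ standard Gaussian matrix with $n'\ge n-d$. The smallest is at least $\sqrt{n'}-\sqrt d-\eta$ with probability at least $1-e^{-\eta^2/2}$ (Davidson & Szarek, 2001). Taking $\eta=\sqrt n/4$ gives $Z^\top Z\succeq(n/4)I$ with probability at least $1-\delta/2$. On this event, define

$$T=X(\tau Z^\top Z)^{-1}Z^\top .$$

Then $TX=X$, $\|T\|_{\rm op}\le2\Gamma$ and $\|T\|_F\le2\Gamma\sqrt d$.

We have $T^\top w=Zc$ with $c=(\tau Z^\top Z)^{-1}X^\top w$, and $|c|^2\le16\Gamma^2\|w\|_2^2$ for all $w$. For a feasible $L$, put $V^q=L(|c|^q)$. Lemma B.1 gives

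$$V^q\le(4\Gamma)^qL\big(\|w\|_2^q\big)\le(4\Gamma)^q\Big(\frac1n\sum_i\|w_i\|_L^2\Big)^{q/2}\le(4\Gamma)^q .$$

Part 2 of that lemma also gives $\|v^\top c\|_L\le|v|\,V$ for every $v\in\mathbb R^d$.

We use two further events.

- Sum, over the $d^q$ products $G_{ij_1}\cdots G_{ij_q}$, the absolute deviations of their empirical means from their true means. The expected sum is at most $d^q(2q)^{q/2}/\sqrt n\le\delta/4$.
- Row $i$ of $P_0G$ has law $N(0,(P_0)_{ii}I)$, where $(P_0)_{ii}\le1$ and $\sum_i(P_0)_{ii}\le d$. So $\frac1n\sum_i|(P_0G)_i|^q$ has expectation at most $(d+q)^{q/2}d/n\le\delta/4$.

Both quantities are at most $1$ with probability at least $1-\delta/2$. For a standard Gaussian vector $G'$, the polynomial identity $\mathbb E(G'^\top c)^q=(q-1)!!\,|c|^q$ holds. Therefore, for every feasible $L$,

$$\frac1n\sum_i\|(Gc)_i\|_L^q\le\big((q-1)!!+1\big)V^q\le q^{q/2}V^q,\qquad\frac1n\sum_i\|(P_0Gc)_i\|_L^q\le V^q .$$

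The triangle inequality gives $\|T\|_{(q)}\le4\Gamma(\sqrt q+1)\le8\kappa$. ∎

### B.7 Proof of Corollary 5.2

**Part 1.** By homogeneity, $\|T\|_{(q)}\le\gamma$ holds exactly when

$$\sum_i\|(T^\top w)_i\|_L^q\le\gamma^q\sum_i\|w_i\|_L^q\quad\text{for every positive }L.$$

A positive functional stays positive when restricted to a subset of the variables. Hence the certified norm of a block-diagonal matrix is at most the largest certified norm of its blocks.

On each group with at least $n_1$ rows, use the matrix in (5), with failure probability $\delta/k$. On each smaller group, use the identity. The resulting pooling matrix has $\|T\|_{(q)}\le8\kappa$ and $\|T\|_F^2\le4\kappa^2kn_1$. Apply Theorem 4.2.

**Part 2.** Without the constraint, (2) gains the term $2\|(T-I)X\theta^\star\|_1$. This is at most twice the added penalty, so Theorem 4.2 holds for the modified objective, which is still convex.

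Let $T$ be the matrix in (5) for $X'$. Then $TX-X=(T-I)(X-X')$, so its penalty is at most $(1+\|T\|_{\rm op})\varepsilon\le C\kappa\varepsilon$. ∎

### B.8 Proof of Theorem 6.1

We use the main theorem of Diakonikolas et al. (2023), with hidden dimension one and their parameters $\lambda=1/4$ and $c=1/16$.

> Suppose a distribution on $\mathbb R$ matches the first $q$ moments of $N(0,1)$, where $q$ is even and $d$ is large. Place it along a uniformly random unit vector $v$, with an independent standard Gaussian on $v^\perp$. Any SQ algorithm that distinguishes the result from $N(0,I_d)$ with probability $2/3$ makes $2^{d^{\Omega(1)}}$ queries or a query of tolerance $O_q(d^{-q/8})$.

Constants in this proof may depend on $q$, and $o(1)$ refers to $\varepsilon\to0$.

**Features.** Gauss quadrature gives a symmetric distribution on $q+1$ points, with positive weights, that matches the first $q$ moments of $N(0,1/2)$. Let $M=c_1\varepsilon^{-1/q}$, and add an atom of mass $\varepsilon/q$ at each of $\pm M,\pm2M,\dots,\pm(q/2)M$.

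The added moments of orders $0,\dots,q$ are at most $\max\{\varepsilon,(qc_1)^q\}$. Cancel them by solving the Vandermonde system for corrections to the $q+1$ original weights. The corrections are symmetric by uniqueness. For small $c_1$ and $\varepsilon$, each weight keeps at least half its value.

Let $\alpha$ have the resulting law, and put $t=\alpha+N(0,1/2)$ with an independent Gaussian. Then $t$ is symmetric and matches the first $q$ moments of $N(0,1)$. Let $x$ equal $t$ along $v$ and be standard Gaussian on $v^\perp$.

This vector is isotropic and is linear in $\alpha$ and $d$ independent Gaussians. It also has an independent $N(0,I/2)$ summand. So it belongs to both models.

**Labels.** Take $\theta^\star=\nu v$ with $\nu=c_2\varepsilon M$. The clean label has conditional mean $\tanh(\nu t/2)$.

For $1\le l\le q/2$, let $I_l=\{t:||t|-lM|\le1\}$ and $p_l=\Pr(t\in I_l)$. For small $\varepsilon$ these sets are disjoint. The atoms other than $\pm lM$ contribute $e^{-\Omega(M^2)}=o(\varepsilon)$ to $p_l$, so $\varepsilon/q\le p_l\le2\varepsilon/q$. Define the odd function

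$$f(t)=\tanh(\nu t/2)+\operatorname{sign}(t)\sum_lb_l\mathbf 1\{t\in I_l\}.$$

We choose the $b_l$ so that $\mathbb E[t^jf(t)]=0$ for every odd $j<q$. Divide equation $j$ by $M^j$ and treat the $b_lp_l$ as unknowns. The coefficient matrix is $(l^j+o(1))_{j,l}$. Its limit is invertible, being a rescaled Vandermonde matrix in $l^2$. The right-hand sides have size at most $\nu\,\mathbb E\,t^{j+1}/(2M^j)\le C\nu/M$.

Hence $|b_l|\le C\nu/(\varepsilon M)\le1/2$ for small $c_2$. Since $\varepsilon M^2\le c_1^2$, we may also assume $\nu qM\le1$ and $\nu^2\le\varepsilon/4$. Then $|f|\le1$, and

$$\Pr(|\nu t|>1)\le2e^{-1/(4\nu^2)}\le2e^{-1/\varepsilon}.$$

The attacker can produce a label $\tilde o$ of conditional mean $f(t)$ by flipping with overall probability $\frac12\mathbb E|f(t)-\tanh(\nu t/2)|\le\varepsilon/2$.

**Reduction.** Because $x$ is symmetric and $f$ is odd, $\tilde o$ is a uniform sign independent of $\tilde ox$. A query about $(x,\tilde o)$ can therefore be simulated by a query about $\tilde ox$.

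Along $v$, the law of $\tilde ox$ has density $1+f$ relative to the law of $t$. Its even moments equal those of $t$, and its odd moments below $q$ vanish. On $v^\perp$ it is an independent standard Gaussian. So the cited theorem applies.

Include in the family the unattacked instance with $x\sim N(0,I)$ and $\theta^\star=0$. There $\tilde ox\sim N(0,I)$. Suppose a learner has test error at most a small number $\eta$. On this null instance, that forces $|\hat\theta|\le C\eta$. On the other instances, isotropy shows that any $\hat\theta$ with $|\hat\theta|\le C\eta$ has test error at least

$$\mathbb E|\sigma(\nu t)-1/2|-C\eta/4\ge c\nu-C\eta/4 .$$

This exceeds $\eta$ when $\eta$ is a small enough multiple of $\nu=c_1c_2\varepsilon^{1-1/q}$. Thresholding $|\hat\theta|$ then distinguishes the two cases. ∎
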